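# Polynomial Time High Breakdown Regression With Nearly Minimax Bias at Log-Concave Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that the minimax bias of regression can be approached arbitrarily closely in polynomial time, with an arbitrarily small slack in the contamination fraction, which may be any number below one half. The bias result assumes log-concave predictors, independent symmetric log-concave errors, and a sample size exceeding a power of the dimension. The same estimator is high breakdown for all data in general position. It equals a given consistent estimator with probability tending to one when the errors are iid and continuous with median zero and $p/n\to0$. The result is an existence theorem: the degree of the polynomial depends on the accuracy and is very large.

**KEY WORDS:** Filtering; Log-Concave Distribution; Maximum Bias; Outliers.

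## 1. INTRODUCTION

How much robustness must be given up to obtain a regression estimator that can be computed? Olive and Hawkins (2011, Theorem 3) show that no asymptotic breakdown or efficiency need be lost. Their `hbreg` estimator is high breakdown and asymptotically equivalent to a consistent estimator $\hat\beta_C$, such as least squares (OLS). The theorem does not say how close the estimator is to $\beta$ when outliers are present. The bound in its proof depends on the spread of the responses, and so grows with $\beta$. Oldford (1983) had already shown that high breakdown alone gives little protection. This paper adds a bound on the error under contamination that is, up to any prescribed tolerance, the best that any estimator can have.

The *regression model* is $Y_i=x_i^T\beta+e_i$ for $i=1,\dots,n$, where $x_i^T=(1,u_i^T)$ has length $p$ and $2\le p<n$. The residuals of a fit $b$ are $r_i(b)=Y_i-x_i^Tb$. Data are in *general position* if any $p$ of the $x_i$ are linearly independent. The *breakdown value* is the smallest fraction of cases whose replacement can make the estimator unbounded.

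Bias will be measured over a family $\mathcal P$ of laws of $(u,Y)$, in all dimensions. Let $\mathcal H$ be a nonempty class of nondegenerate log-concave laws that is closed under surjective affine maps and under appending an independent $N(0,1)$ coordinate. Examples are all normal laws and all log-concave laws. Let $\mathcal E$ be a nonempty set of symmetric log-concave laws with variance one. Then $\mathcal P$ consists of the models in which $u$ has a law in $\mathcal H$, $e/\sigma$ is independent of $u$ with a law in $\mathcal E$, and $\beta$ and $\sigma>0$ are arbitrary. The error of a fit $b$ at $P\in\mathcal P$ is
$$L(b,P)=\big[E_P\{x^T(b-\beta)\}^2\big]^{1/2}/\sigma .$$

Let $d_{TV}$ denote total variation distance. A nondecreasing function $B:[0,\infty)\to[0,\infty]$ is an *attainable bias curve* if, in every dimension, each law $Q$ of $(u,Y)$ can be assigned a fit $T(Q)$ with
$$L(T(Q),P)\le B(d_{TV}(P,Q))\quad\text{for all }P\in\mathcal P\text{ of that dimension.}\tag{1}$$
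The functional $T$ need not be computable. It may be least median of squares, least trimmed squares, deepest regression or a minimax functional.

Fix an attainable $B$, a level $\gamma_0<1/2$ and a tolerance $0<\eta<1$ with $B(\gamma_0+\eta)<\infty$. Theorem 1 gives a randomized polynomial time estimator $\hat\beta$ for which
$$L(\hat\beta,P)\le B(\gamma+\eta)+\eta$$
with probability at least $1-Cp^C/n$, when an adversary replaces a fraction $\gamma\le\gamma_0$ of a sample from any $P\in\mathcal P$. The estimator is not told $\gamma$, $\sigma$, or the law or covariance of the predictors. It also has the two properties of `hbreg`. For asymptotic equivalence, the assumption that an exact high breakdown estimator is consistent is replaced by the assumption that the errors are iid and continuous with median zero. Neither assumption implies the other. Theorem 2 shows that the bias bound is sharp.

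Minimax bias for regression was studied by Martin, Yohai and Zamar (1989), He and Simpson (1993) and Maronna and Yohai (1993), and minimum distance functionals by Donoho and Liu (1988). The estimators in that literature whose bias stays bounded as $p$ grows are defined by searches over $\mathbb R^p$.

Polynomial time estimators with dimension free error for small $\gamma$ are given by Klivans, Kothari and Meka (2018), Diakonikolas, Kong and Stewart (2019) and Bakshi and Prasad (2021). Storozhenko (2026) extends the underlying moment certificates to log-concave laws. Diakonikolas et al. (2023) obtain the optimal order of error for standard normal predictors and a small fraction of added outliers. Large contamination fractions are handled, for normal and certain other spherical predictors, by Karmalkar, Klivans and Kothari (2019) and Raghavendra and Yau (2020). Bakshi et al. (2024) treat some nonspherical laws in quasi-polynomial time. With noisy responses, these results are at best optimal up to constant factors.

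The closest result on constants known to me is that of Diakonikolas et al. (2018). They come within a factor of about $\sqrt2$ of the optimum for a normal mean, with known covariance and a small fraction of added outliers. Their plan of filtering the data and then searching in low dimension is used here. The present result has leading constant one, allows unknown log-concave predictors, and covers every fixed contamination level below one half.

Section 2 filters the data and finds the directions in which the filtered sample is not normal. Section 3 constructs the estimator and proves the main theorem. Section 4 treats the minimax bias.

## 2. THEORY FOR A FILTERED SAMPLE

The quantities $\mathcal P,B,\gamma_0,\eta$ are fixed from now on, and
$$\delta=\min(\eta,\,1/2-\gamma_0)/20 .$$
Constants $C$ do not depend on $n$, $p$ or $P$. A *contaminated sample* is an iid sample from $P\in\mathcal P$ in which at most $\gamma n\le\gamma_0n$ cases have been replaced by an adversary who sees the sample. The random numbers of the algorithm are drawn afterwards. Let $G$ index the intact cases, and let $P_n$ be the empirical law of the original clean sample. Running time counts real arithmetic operations, comparisons, square roots, normal variates and symmetric eigendecompositions of polynomial size.

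Write $\nu f$ for the integral of $f$ under $\nu$, $\|\cdot\|$ for the Euclidean norm of a tensor, and $\Pi_V$ for orthogonal projection on $V$. Let $d_W$ be the Wasserstein distance of order one. A law is *isotropic* if it has mean zero and identity covariance.

Log-concavity is preserved by products and affine maps. Three further facts will be used.

* **(F1)** A log-concave variable with variance one has density at most one, and its central moments are bounded in terms of their order (Lovász and Vempala 2007, Section 5).
* **(F2)** In a fixed dimension, the isotropic log-concave laws are compact in total variation. This follows from tightness and Cule and Samworth (2010, Proposition 2).
* **(F3)** There is a universal $c_0$ such that $\mathrm{Var}_\nu f\le c_0\,\nu|\nabla f|^2$ for every isotropic log-concave $\nu$ and every polynomial $f$. This is the Kannan–Lovász–Simonovits inequality; see Bizeul, Klartag and Lehec (2026) and Balasubramanian and Kasiviswanathan (2026). Only its classical Gaussian case is needed when $\mathcal P$ is the normal model.

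The Appell tensors $A_j$ of a law $\nu$ are defined by
$$e^{t^Tz}/\nu(e^{t^Tz})=\sum_{j\ge0}\langle A_j(z),t^{\otimes j}\rangle/j! .$$
Liu and Li (2022) use them for laws with a Poincaré inequality. Let $T$ be a symmetric tensor of order $j$ and let $f=\langle T,A_j\rangle$. Differentiating the definition in $z$ and integrating shows that $\nu\nabla^if$ is $j!\,T$ for $i=j$ and zero for all other $i\ge0$. Multiplying the definition by $v^Tz$ and integrating produces the cumulant tensors $\kappa_j$. Hence, for every polynomial $f$,
$$f=\sum_{j\ge0}\langle\nu\nabla^jf,A_j\rangle/j!,\qquad \nu\big[(v^Tz)\langle T,A_j\rangle\big]=\langle\kappa_{j+1},v\otimes T\rangle.\tag{2}$$

**Lemma 1.** There is a universal $a\ge1$ with the following property. Fix positive integers $k,m$ and $\tau>0$, and use coordinates in which $P$ is isotropic. With probability at least $1-Cp^{2k}/n$:

a) $P_n(f-Pf)^2\le\sum_{j\ge1}a^{2j}\|P\nabla^jf\|^2$ for all polynomials $f$ of degree at most $k$.

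b) For every linear map $A$ into $\mathbb R^d$ with $d\le m+2$, the images of $P_n$ and $P$ differ by at most $\tau$ on every box, and by at most $\tau\|A\|_{op}$ in $d_W$.

**Proof.** Apply (F3) to $f$, then to its partial derivatives, and so on. This gives $\mathrm{Var}_Pf\le\sum_{j\ge1}c_0^j\|P\nabla^jf\|^2$.

Let the vector $\phi$ list the entries of $A_j/j!$ for $1\le j\le k$. It has at most $kp^k$ entries, each with bounded fourth moment by (F1). So $E\|(P_n-P)\phi\phi^T\|^2\le Cp^{2k}/n$, and this norm is at most one with the stated probability. By (2), $f-Pf=c^T\phi$ with $|c|^2=\sum_{j\ge1}\|P\nabla^jf\|^2$. Thus a) holds with $a^2=c_0+1$.

Preimages of boxes form a class of VC dimension at most $Cp$. The largest discrepancy over this class has second moment at most $Cp/n$ (van der Vaart and Wellner 1996, Sections 2.6 and 2.14). So it is below any fixed positive number with probability at least $1-Cp/n$. For the bound on $d_W$ it suffices to treat $A$ with orthonormal rows. Both images then have bounded second moments by a). Truncation to a large cube, divided into small boxes, shows that a sufficiently small box discrepancy gives $d_W\le\tau$. $\square$

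Call an isotropic law $\mu$ *$(k,R)$-regular* if every polynomial $f$ of degree at most $k$ satisfies
$$\mathrm{Var}_\mu f\le\sum_{j\ge1}R^{2j}\|\mu\nabla^jf\|^2.\tag{3}$$
Write $\kappa_{j+1}(v)$ for the contraction of its cumulant tensor with $v$ in one place. Taking $T=\kappa_{j+1}(v)$ in (2) and using the Cauchy–Schwarz inequality gives
$$\|\kappa_{j+1}(v)\|\le j!\,R^j|v|,\qquad 1\le j\le k.\tag{4}$$

The next lemma says that polynomially many directions account for the nonnormality of a regular law. Its proof uses the Gaussian contractions of Ma, Shi and Steurer (2016).

**Lemma 2.** Given $R\ge1$, $m$ and $\tau>0$, there are $k$, $\theta\in(0,1)$ and a randomized polynomial time algorithm with the following property. From a $(k,R)$-regular law $\mu$ on $n$ points of $\mathbb R^p$, it computes a set $\mathcal N$ of unit vectors. With probability at least $1-n^{-3}$,
$$d_W\big(\mathrm{law}(\Pi_U\omega,v^T\omega),\ \mathrm{law}(\Pi_U\omega)\otimes N(0,1)\big)\le\tau,\qquad\omega\sim\mu,\tag{5}$$
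for all unit $v$ with $|g^Tv|\le\theta$ for every $g\in\mathcal N$, and all subspaces $U\perp v$ of dimension at most $m+1$.

**Proof.** First, there is a $k\ge2$ such that (5) holds whenever $\mu$ is $(k,R)$-regular and
$$|\kappa_{j+1}(v,t_1,\dots,t_j)|\le1/k\quad\text{for }2\le j\le k\text{ and all unit }t_i.\tag{6}$$
Otherwise take a counterexample $(X_k,Z_k)=(\Pi_U\omega,v^T\omega)$ for each $k$, written in orthonormal coordinates. By (4), a subsequence of fixed dimension converges weakly, with all moments, to some $(X,Z)$. The limit satisfies (4) for all $j$. Its moment generating function is therefore finite near zero, and its cumulants determine its law. By isotropy and (6), these are the cumulants of $\mathrm{law}(X)\otimes N(0,1)$. Both laws in (5) then converge in $d_W$ to the same limit, a contradiction.

Put $D=k!R^k$ and $\epsilon=1/(12k)$. The vectors $\kappa_{j+1}(t_1,\dots,t_j,\cdot)$ in (6) have length at most $D$. It suffices to find a set that comes within $6\epsilon$ of each of them. Normalizing its nonzero members gives $\mathcal N$, and (6) follows with $\theta=1/\{2k(D+1)\}$.

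Fix $j$. For a tensor $T$ of order $j-1$, let $M(T)=\kappa_{j+1}(T,\cdot,\cdot)$. By (4), $\sum_lM(E_l)^2\preceq D^2I$, where $E_l$ runs over the coordinate tensors. Hence $\|M(T)\|_{op}\le D\|T\|$. Also $\|M(T)\|\le D$ for every product $T=t_1\otimes\dots\otimes t_{j-1}$ of unit vectors.

Let $\Gamma$ have iid $N(0,\lambda^{-2})$ entries, where $\lambda^2=2D^2\epsilon^{-2}\log(4p)$. The matrix Gaussian series inequality (Tropp 2012, Theorem 4.1) gives
$$\Pr(\|M(\Gamma)\|_{op}>\epsilon)\le2p\exp\{-\lambda^2\epsilon^2/(2D^2)\}=1/2.$$
For a symmetric set $S$ and $\|T\|=1$,
$$\Pr(\Gamma\in T+S)=e^{-\lambda^2/2}E[\cosh(\lambda^2\langle T,\Gamma\rangle);\Gamma\in S]\ge e^{-\lambda^2/2}\Pr(\Gamma\in S).$$
Thus $\|M(\Gamma)-M(T)\|_{op}\le\epsilon$ with probability at least $\frac12(4p)^{-D^2/\epsilon^2}$.

The products $T$ have an $\epsilon/D$-net of size $e^{Cp}$. Take polynomially many independent copies of $\Gamma$. By a union bound, except with probability $n^{-3}/k$, every product $T$ has a copy with $\|M(\Gamma)-M(T)\|_{op}\le2\epsilon$.

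For each copy, let $F$ be the span of the eigenvectors of $M(\Gamma)$ whose eigenvalues exceed $3\epsilon$ in absolute value. If $\dim F\le D^2/\epsilon^2$, record an $\epsilon$-net of the ball of radius $D$ in $F$. For the copy that matches $T$, the dimension condition holds by Weyl's inequality and $\|M(T)\|\le D$. Moreover $M(T)t_j$ is within $5\epsilon$ of $F$, and so within $6\epsilon$ of a recorded point. $\square$

The following filter is of the kind introduced by Diakonikolas et al. (2016). Put
$$R=200a/\delta,\qquad\rho_1=\delta^2/(3a),\qquad\rho_2=\rho_1\sqrt\delta/(122a).$$
Let $m\ge1$ and $\tau\le\rho_2/200$ be given, and take $k,\theta$ from Lemma 2. Start with weights $w_i=1$ and repeat these steps.

1. Let $\mu$ be the normalized weighted empirical law. If it is undefined or has singular covariance, stop with *failure*. Otherwise pass to affine coordinates $\omega=(\xi,y)$ in which $\mu$ is isotropic. Here $\xi$ is a function of $u$, and $y$ is the standardized weighted least squares residual.
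2. If $\mu$ is not $(k,R)$-regular, take a polynomial $f$ of least degree that violates (3), scaled so that $\mathrm{Var}_\mu f=1$. Go to step 4.
3. Compute $\mathcal N$. Form a $\rho_2$-net of the unit sphere in each span of at most $\lceil(\theta\rho_2)^{-2}\rceil$ members of $\mathcal N$. Look for a net point $v$ such that $f=v^T\omega$ has median absolute deviation (MAD) at most $\rho_1$ over all $n$ cases. If there is none, stop.
4. Let $g=f-\mathrm{med}(f)$, with the median taken over all $n$ cases. Multiply each positive $w_i$ by $1-g(\omega_i)^2/g_*^2$, where $g_*^2=\max_{w_l>0}g(\omega_l)^2$.

Step 2 compares quadratic forms of dimension at most $(p+1)^k$. Step 4 sets at least one more weight to zero. So the filter takes polynomial time on any data.

Each change of coordinates preserves $\mathcal P$ and $L$. In the final coordinates a fit is an affine function $b(\xi)=b_0+b_1^T\xi$, with $|b|^2=b_0^2+|b_1|^2$. The transformed model is still denoted by $P,\beta,\sigma$.

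**Lemma 3.** There is a $\Lambda\ge1$, depending only on $\delta$, such that the following hold for a contaminated sample with probability at least $1-Cp^{2k}/n$. The conclusions of Lemma 1 hold, the filter stops in step 3, its final $\mathcal N$ has the property in Lemma 2, and

i) $\sum_{i\in G}(1-w_i)\le\delta n$;

ii) $\Lambda^{-2}I\preceq\mathrm{Cov}_P(\omega)\preceq400I$ and $|P\omega|\le50$;

iii) $|\beta|\le\Lambda$, and $|b|/\Lambda\le(Pb^2)^{1/2}/\sigma\le\Lambda|b|$ for every fit $b$.

**Proof.** Assume that Lemma 1 and all calls to Lemma 2 succeed. We show by induction that i) holds in every round. It implies $\sum_Gw_i\ge n/2$. By (F1) and Lemma 1b), no hyperplane contains $n/2$ clean cases, so step 1 does not fail.

For unit $v$, the cases with $|v^T\omega|>2$ have total weight at most $n/4$. Hence at least $n/4$ intact cases have $|v^T\omega|\le2$, and $P(|v^T\omega|\le2)\ge1/5$. By (F1), the standard deviation of $v^T\omega$ under $P$ is at most 20. By Chebyshev's inequality its mean is at most 50 in absolute value. This gives the upper bounds in ii). It also shows that Lemma 1a) holds in the coordinates $\omega$ with $20a$ in place of $a$.

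Next we show that the polynomial passed to step 4 satisfies
$$P_n(f-Pf)^2\le\delta^2/8.\tag{7}$$

Suppose $f$ comes from step 2. Let $\nu$ be $\mu$ conditioned on the intact cases, so that $\nu\le2\mu$ and $\nu\le2P_n$. For any polynomial $q$, writing $Pq=\mu q+(\nu q-\mu q)+(Pq-\nu q)$ gives
$$(Pq)^2\le3(\mu q)^2+6\,\mathrm{Var}_\mu q+6P_n(q-Pq)^2.$$
Put $\alpha_j=\|P\nabla^jf\|^2$. For $j\ge1$, sum this inequality over the entries $q$ of $\nabla^jf$. These entries satisfy (3), because $f$ has least degree. Thus
$$\alpha_j\le6\sum_{i\ge0}R^{2i}\|\mu\nabla^{i+j}f\|^2+6\sum_{i\ge1}(20a)^{2i}\alpha_{i+j}.$$
The first sum is at most $R^{-2j}$, since $f$ violates (3). Also $\sum_{i\ge1}(20a/R)^{2i}\le\delta^2/99$. Downward induction on $j$ gives $\alpha_j\le12R^{-2j}$. Then Lemma 1a) gives $P_n(f-Pf)^2\le12\delta^2/99$, which proves (7).

Suppose $f$ comes from step 3. Then at least $20\delta n$ intact cases have $f$ in an interval of length $2\rho_1$. By Lemma 1b) and (F1), $\mathrm{sd}_Pf\le\rho_1/\delta$. For affine $f$, Lemma 1a) says that $P_n(f-Pf)^2\le a^2\mathrm{Var}_Pf$. So (7) holds again.

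At least $\delta n$ intact cases lie weakly on each side of the median. By (7), $(\mathrm{med}(f)-Pf)^2\le\delta/8$, and hence $P_ng^2\le\delta/2$. Step 4 therefore removes weight at most $\delta n/(2g_*^2)$ from $G$. It removes total weight at least $n/(2g_*^2)$, because $\mu g^2\ge1$. The total removed over all rounds is at most $n$, so i) is preserved.

Now consider the last round. Put $t=\rho_2/(32a)$, and suppose a unit $v$ has $\mathrm{sd}_P(v^T\omega)\le t$. All but $n/4$ of the clean cases have $v^T\omega$ within $\rho_2/16$ of its $P$-mean. So some interval of half-length $\rho_2/16$ has $\mu$-probability at least $1/4$.

Start with $U=\{0\}$ and write $v'=v-\Pi_Uv$. While $|v'|>\rho_2$ and some $g\in\mathcal N$ has $|g^Tv'|>\theta|v'|$, adjoin $g$ to $U$. Each addition lowers $|v'|^2$ by more than $(\theta\rho_2)^2$, so there are at most $(\theta\rho_2)^{-2}$ additions.

Suppose $|v'|>\rho_2$ at the end. Apply (5) to $v'/|v'|$ and the span of $\Pi_Uv$. Under $\mu$, the variable $v^T\omega$ is then within $\tau$ in $d_W$ of a variable with density at most $1/(2\rho_2)$. The interval above has probability at most $1/8+16\tau/\rho_2<1/4$, a contradiction.

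So $|v'|\le\rho_2$, and some net point $\tilde v$ in step 3 is within $3\rho_2$ of $v$. Then $\mathrm{sd}_P(\tilde v^T\omega)\le61\rho_2$. All but $\delta n$ clean cases have $\tilde v^T\omega$ within $61a\rho_2/\sqrt\delta=\rho_1/2$ of its $P$-mean. The intact ones among them are more than half of the observed cases, so the MAD is at most $\rho_1$. The filter would not have stopped. Hence $\mathrm{Cov}_P(\omega)\succeq t^2I$.

Finally, $\sigma^2=\mathrm{Var}_P(y-\beta_1^T\xi)$ lies between $t^2(1+|\beta_1|^2)$ and 400. Also $\beta_0=P(y-\beta_1^T\xi)$ and $Pb^2=(b_0+b_1^TP\xi)^2+\mathrm{Var}_P(b_1^T\xi)$. These relations give iii) for a $\Lambda\ge1/t$ that depends only on $t$. $\square$

## 3. HIGH BREAKDOWN ESTIMATORS WITH A PRESCRIBED BIAS CURVE

The true slope need not be close to any direction that the algorithm finds. However, the missing part acts on the filtered data like an independent normal predictor. It can therefore be represented by an artificial predictor $Z$, and by symmetry an optimal fit can give $Z$ coefficient zero. The remaining task is to assemble one fit from optimal fits in many subspaces of bounded dimension.

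The constants are chosen in the following order, which is possible because $R$ and $\Lambda$ do not depend on $m$, $\tau$ or $k$. Put
$$M=\Lambda\{2+B(\gamma_0+\eta)\},\qquad\iota=\delta^2/(4\Lambda^2),\qquad K=\lceil M^2/\iota\rceil,\qquad m=K+4^K.$$
Let $\nu^s$ denote the convolution of $\nu$ with $N(0,s^2I)$, and let $N$ be a standard normal vector. By (F2), choose $s\in(0,1]$ so that, in dimensions at most $m+2$,
$$d_{TV}(\nu,\nu^s)\le\delta\quad\text{and}\quad\Pr(s|N|>\delta/\Lambda)\le\delta\tag{8}$$
for all log-concave $\nu$ with covariance at least $(2\Lambda)^{-2}I$. For any two laws, coupling gives
$$d_{TV}(\nu_1^s,\nu_2^s)\le d_W(\nu_1,\nu_2)/s.\tag{9}$$
Run the filter with this $m$ and $\tau=\min(\rho_2/200,\delta s/20)$, which fixes $k$ and $\theta$. Put
$$\varepsilon=\delta s/(200\Lambda),\qquad J=\lceil4\Lambda^3M/(\delta\theta^2\varepsilon^2)\rceil.$$

Let $\hat\beta_C$ be any estimator, and let $c(\xi)=c_0'+c_1^T\xi$ be its fit in the final coordinates. Call $c_1$ and the $\xi$-parts of the members of $\mathcal N$ *generators*. For $0\le j\le J$, let $S_j$ be the union of the spans of at most $(m+1)^j$ generators. The *dictionary* $\mathcal D_j\subset S_j$ consists of $0$, $c_1$, and a $\theta\varepsilon/2$-net of the ball of radius $\Lambda$ in each of these spans. Let $\mathcal V_j$ be the family of subspaces spanned by at most $m$ members of $\mathcal D_j$. Both $\mathcal D_j$ and $\mathcal V_j$ have polynomial size.

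For a law $Q$ of $(\xi,y)$ and a subspace $V$, define
$$Q_V=\mathrm{law}\{(\Pi_V\xi,Z,y)+sN\},$$
where $Z\sim N(0,1)$, $N$ and $(\xi,y)\sim Q$ are independent. For a subspace $A\subset V$, let $\mathcal P(A,V)$ be the models in $\mathcal P$ with predictor space $V\oplus\mathbb R$ and slope in $A\oplus\mathbb R$. A *fit on $V$* is a fit whose slope lies in $V$, so it gives $Z$ coefficient zero. A vector $\ell$ will also denote its span.

Put $d_j=\mathrm{dist}(\beta_1,S_j)^2$. Call a level $j<J$ *good* if $d_j-d_{j+1}\le(\theta\varepsilon)^2/2$. This device comes from the strong regularity lemma of Alon et al. (2000). On the event of Lemma 3, $d_j$ is nonincreasing and $d_0\le\Lambda^2$, so
$$\text{the fraction of levels that are not good is at most }\delta/(2\Lambda M).\tag{10}$$

**Lemma 4.** Assume the event of Lemma 3, and let $j$ be good. There is an $\ell^*\in\mathcal D_j$ such that every $V\in\mathcal V_j$ containing $\ell^*$ has a model $P'\in\mathcal P(\ell^*,V)$ with these properties.

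i) The covariance of $P'$ is at least $(2\Lambda)^{-2}I$.

ii) For fits on $V$, $L(\cdot,P')$ is $\Lambda$-Lipschitz and differs from $L(\cdot,P)$ by at most $\delta$.

iii) $d_{TV}(P',Q_V)\le\gamma+5\delta$ for every probability law $Q$ that dominates the measure with mass $w_i/n$ at each $\omega_i$.

**Proof.** Choose a span in $S_j$ nearest to $\beta_1$. Let $\ell^*$ be a net point in that span within $\theta\varepsilon/2$ of the projection of $\beta_1$. Then $|\beta_1-\ell^*|^2\le d_j+(\theta\varepsilon)^2/4$. For any generator $g$, the space $V+g$ lies in $S_{j+1}$. Hence
$$|\Pi_{V+g}(\beta_1-\ell^*)|^2\le|\beta_1-\ell^*|^2-d_{j+1}\le(\theta\varepsilon)^2.$$
Put $v=\beta_1-\Pi_V\beta_1$. The projection on the left is the orthogonal sum of $\Pi_V\beta_1-\ell^*$ and $\Pi_{V+g}v$. So
$$|\Pi_V\beta_1-\ell^*|\le\theta\varepsilon,\qquad|g^Tv|\le\theta\varepsilon|g|.\tag{11}$$

If $|v|\ge\varepsilon$, let $Z'=v^T\xi/|v|$ and $q=\Pi_V\beta_1-\ell^*$. Otherwise let $Z'$ be an independent standard normal variable and $q=\beta_1-\ell^*$. In both cases $|q|\le2\varepsilon$. Let $P'$ be the law of $(\Pi_V\xi,Z',y-q^T\xi)$ under $P$. The closure properties of $\mathcal H$ give $P'\in\mathcal P(\ell^*,V)$, with the same $\sigma$ as $P$.

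Under $P$, the vector $\Psi=(\Pi_V\xi,Z',y)$ has covariance at least $\Lambda^{-2}I$, and $\mathrm{sd}_P(q^T\xi)\le40\varepsilon\le1/(2\Lambda)$. This proves i). Part ii) follows from Lemma 3iii) and $\Lambda|q|\le\delta$.

Write $\Psi\nu$ for the law of $\Psi$ when $\omega\sim\nu$. By Lemma 3ii) and Lemma 1b),
$$d_W(P',\Psi P)\le54|q|\le\delta s,\qquad d_W(\Psi P,\Psi P_n)\le20\tau\le\delta s.$$
Thus (8) and (9) give $d_{TV}(P',(\Psi P_n)^s)\le3\delta$.

Also $d_{TV}((\Psi\mu)^s,\mu_V)\le\delta$. If $|v|<\varepsilon$, these two laws are equal. If $|v|\ge\varepsilon$, then (11) allows (5) to be applied to $(v/|v|,0)$, with $U$ spanned by $V$ and the response axis, and (9) gives the bound.

Let $\pi=\sum w_i/n$. The weighted intact cases form a measure of mass at least $1-\gamma-\delta$ that lies below both $P_n$ and $\pi\mu$. So for every Borel set $E$,
$$P'(E)\le(\Psi P_n)^s(E)+3\delta\le\pi(\Psi\mu)^s(E)+\gamma+4\delta\le\pi\mu_V(E)+\gamma+5\delta.$$
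Since $\pi\mu_V\le Q_V$, this proves iii). $\square$

For the next two lemmas, let $Q$ put mass $w_i/n$ at each $\omega_i$ and the remaining mass at the origin. Let $V$ contain $\ell$, and let $b$ be a fit on $V$ with $|b|\le M$. Call $(b,\ell,V)$ *safe* if
$$L(b,P')\le B(d_{TV}(P',Q_V))+2\delta\tag{12}$$
for all $P'\in\mathcal P(\ell,V)$ such that $L(\cdot,P')$ is $\Lambda$-Lipschitz for fits on $V$.

The algorithm does not know $\ell^*$, so it needs one fit that is safe for every $\ell$. The proof that such a fit exists is related to the core-set arguments of Bădoiu and Clarkson (2003).

**Lemma 5.** Assume the event of Lemma 3, and let $j$ be good. For each $V\in\mathcal V_j$, fix a $\delta/\Lambda$-net of the fits on $V$ with $|b|\le M$. Some net point $b$ has the following property: for every $\ell\in\mathcal D_j$, there is a $V\in\mathcal V_j$ such that $(b,\ell,V)$ is safe.

**Proof.** For $A\subset V$, let $\mathcal C(A,V)$ be the set of fits $b$ on $V$ with
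$$L(b,P')\le B(d_{TV}(P',Q_V))\quad\text{for all }P'\in\mathcal P(A,V).$$
This set is closed and convex, and it shrinks as $A$ grows.

It grows as $V$ grows. Indeed, let $V\subset V'$ and $P'\in\mathcal P(A,V')$. Dropping the extra predictors gives a model in $\mathcal P(A,V)$ and turns $Q_{V'}$ into $Q_V$. This does not increase total variation distance, and it does not change the error of a fit on $V$.

The set $\mathcal C(V,V)$ is not empty. To see this, write the fit $T(Q_V)$ in (1) as $b+tZ$. Changing the sign of the last predictor preserves $Q_V$ and $\mathcal P(V,V)$. So $b-tZ$ satisfies the same inequalities, and by convexity $b$ does too.

Let $A$ be spanned by at most $K$ members of $\mathcal D_j$. For $i\ge0$, define
$$\varphi_i(A)=\min\{|b|^2:\ b\in\mathcal C(A,A+U),\ U\text{ spanned by at most }2^i\text{ members of }\mathcal D_j\}.$$
Take $V=A+\ell^*$ and $b\in\mathcal C(V,V)$. Lemma 4 gives $L(b,P)\le B(\gamma+5\delta)+\delta$, so $|b|\le M$ by Lemma 3iii). Hence $0\le\varphi_i(A)\le M^2$.

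There are an $A$ spanned by fewer than $K$ dictionary members, and an $i\le2K-2$, such that
$$\varphi_i(A+\ell)\le\varphi_{i+2}(A)+\iota\quad\text{for all }\ell\in\mathcal D_j.\tag{13}$$
If not, start from $\varphi_{2K}(\{0\})$. Adjoin a violating $\ell$ and lower the index by two, $K$ times in all. The final value exceeds $K\iota\ge M^2$, which is impossible.

Fix $A$ and $i$ as in (13). Let $b_\ell$ and $U_\ell$ attain $\varphi_i(A+\ell)$, and denote the choices for $\ell=0$ by $\bar b$ and $\bar U$. The space $V=A+\ell+\bar U+U_\ell$ belongs to $\mathcal V_j$. Both $\bar b$ and $b_\ell$ lie in $\mathcal C(A,V)$, and so does their midpoint. Since $1+2^{i+1}\le2^{i+2}$, the squared length of the midpoint is at least $\varphi_{i+2}(A)$. By (13),
$$|\bar b-b_\ell|^2=2|\bar b|^2+2|b_\ell|^2-4|(\bar b+b_\ell)/2|^2\le4\iota=(\delta/\Lambda)^2.$$

Let $b$ be a net point on $A+\bar U$ within $\delta/\Lambda$ of $\bar b$. It does not depend on $\ell$. It is within $2\delta/\Lambda$ of $b_\ell\in\mathcal C(\ell,V)$, so (12) holds. $\square$

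**Lemma 6.** For $\dim V\le m$, there is a polynomial time test that accepts every safe triple. Every accepted triple satisfies
$$L(b,P')\le B(d_{TV}(P',Q_V)+\delta)+3\delta\tag{14}$$
for all the models $P'$ in (12).

**Proof.** Use an orthonormal basis of $V$ that begins with $\ell/|\ell|$ if $\ell\ne0$. Safety depends only on $\dim V$, on whether $\ell=0$, on the coordinates of $b$, and on the law of $(\Pi_V\xi,y)$ under $Q$. Call these items the *input*. The law has dimension at most $m+1$ and second moment at most $m+1$.

Record the first two items exactly. Truncate the law to a large cube, round its points to a fine grid, and round the resulting masses and the coordinates of $b$. With suitable fixed precisions there are finitely many records. Moreover, inputs with the same record have laws within $\delta s$ in $d_W$ and fits within $\delta/\Lambda$.

Mark a record if some safe input produces it. The marks form a finite table that does not depend on $n$, $p$ or the data. Accept a triple if its record is marked. Comparison with a safe input having the same record, together with (9), gives (14). $\square$

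Like `hbreg`, the estimator selects one of three components.

* The given estimator $\hat\beta_C$.
* A resistant estimator $\hat\beta_A$. At each level $j<J$, search the nets of Lemma 5 for a fit $b^{(j)}$ such that every $\ell\in\mathcal D_j$ has an accepted triple $(b^{(j)},\ell,V)$ with $V\in\mathcal V_j$. Set $b^{(j)}=0$ if there is none. Let $\hat\beta_A$ be the average of the $b^{(j)}$, returned to the original coordinates.
* The zero vector, as a safeguard against breakdown.

The first choice is made by a sign test based on regression depth (Rousseeuw and Hubert 1999). Set $\tilde\beta=\hat\beta_C$ if the filter fails, or if
$$\frac1n\sum_{i=1}^n\mathrm{sgn}\{r_i(\hat\beta_C)\}\,\mathrm{sgn}\{(\ell-c_1)^T\xi_i+t\}\le\delta\tag{15}$$
for all $j<J$, $\ell\in\mathcal D_j$ and $t\in\mathbb R$. Otherwise set $\tilde\beta=\hat\beta_A$.

The second choice uses the criterion comparison of Olive and Hawkins (2011). Let $h=\lfloor(n+p+1)/2\rfloor$, and let the subscript $(h)$ denote the $h$th smallest value. Set $\hat\beta=\tilde\beta$ if $|r(\tilde\beta)|_{(h)}\le n|Y|_{(h)}$, and $\hat\beta=0$ otherwise.

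**Theorem 1.** Let $B$ be attainable for $\mathcal P$, let $0\le\gamma_0<1/2$ and $0<\eta<1$, and suppose $B(\gamma_0+\eta)<\infty$. There is a constant $C$, depending only on these choices, such that the following hold for every $\hat\beta_C$.

i) On any data, $\hat\beta$ needs one evaluation of $\hat\beta_C$ and at most $Cn^C$ further operations.

ii) For all clean data in general position, and all values of the random numbers, the breakdown value of $\hat\beta$ is at least $(\lfloor(n-p)/2\rfloor+1)/n$.

iii) Let the predictors be arbitrary, and let the errors be independent of them and iid from a fixed continuous distribution with median zero. Suppose $p/n\to0$. Suppose also that, for each $t>0$, the fraction of cases with $|x_i^T(\hat\beta_C-\beta)|>t$ tends to zero in probability. Then $\Pr(\hat\beta=\hat\beta_C)\to1$.

iv) For every $P\in\mathcal P$, every $\gamma\le\gamma_0$, and every adversary who replaces at most $\gamma n$ cases of an iid sample from $P$,
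$$\Pr\{L(\hat\beta,P)\le B(\gamma+\eta)+\eta\}\ge1-Cp^C/n.$$

**Proof.** i) The numbers $m,k,J$ are constants, and every family searched has polynomial size. For each $\ell$, all values of $t$ in (15) can be checked by sorting.

ii) Replace at most $n-h=\lfloor(n-p)/2\rfloor$ cases. Then $|Y|_{(h)}$ is at most the largest clean absolute response. In both branches $|r(\hat\beta)|_{(h)}\le n|Y|_{(h)}$. So at least $2h-n\ge p$ clean cases have bounded residuals. There are finitely many sets of $p$ clean cases, each with a nonsingular design matrix. Hence $\hat\beta$ is bounded.

iii) Given the predictors, the signs of the errors are independent fair signs. By Sauer's lemma, the vectors $(\mathrm{sgn}(x_i^Tv))_{i\le n}$ take at most $(en/p)^{2p}=e^{o(n)}$ values. Hoeffding's inequality and a union bound give
$$\sup_v\frac1n\sum_i\mathrm{sgn}(e_i)\,\mathrm{sgn}(x_i^Tv)\to0$$
in probability. The signs of $r_i(\hat\beta_C)$ and $e_i$ agree unless $|e_i|\le t$ or $|x_i^T(\hat\beta_C-\beta)|>t$. Letting $t\downarrow0$ shows that they differ for a fraction $o_P(1)$ of the cases. So $\tilde\beta=\hat\beta_C$ with probability tending to one, whatever the filter produced.

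Next, $|r(\hat\beta_C)|_{(h)}=O_P(1)$. By continuity there is a $t>0$ with $\sup_z\Pr(|e_1+z|\le t)\le1/4$. Hence $|Y|_{(h)}>t$ with probability tending to one, and the safeguard is used with probability tending to zero.

iv) We may assume that $n\ge Cp^C$ and that the event of Lemma 3 holds. There are three things to check.

First consider $\hat\beta_A$. At a good level the search succeeds, by Lemmas 5 and 6. Apply (14) to the accepted triple for $\ell^*$ and the model in Lemma 4. This gives
$$L(b^{(j)},P)\le B(\gamma+6\delta)+4\delta.$$
At any level, $L(b^{(j)},P)\le\Lambda(M+\Lambda)\le2\Lambda M$. By (10) and convexity,
$$L(\hat\beta_A,P)\le B(\gamma+6\delta)+5\delta.\tag{16}$$

Second, suppose (15) holds. Choose a good level and let $V$ be spanned by $\ell^*$ and $c_1$. Apply Lemma 4 with $Q$ now the unweighted empirical law of the observed data. Let $\beta'$ be the regression function of $P'$, and put
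$$\Delta=\beta'-c,\qquad\chi=\mathrm{sgn}(y-c)\,\mathrm{sgn}(\Delta).$$
Let $X=(\Pi_V\xi,Z,y)$, with $(\xi,y)\sim Q$ independent of $Z$. Conditioning on $Z$ and using (15) gives $E\chi(X)\le\delta$.

Couple $X+sN$ with $X'\sim P'$ so that they differ with probability at most $\gamma+5\delta$. When they agree, $\chi(X)=\chi(X')$ unless $s|N|>\delta/\Lambda$ or $X'$ is within $\delta/\Lambda$ of a hyperplane on which a factor of $\chi$ changes sign. There are at most two such hyperplanes. By (F1) and Lemma 4i), each contributes probability at most $4\delta$. With (8), $\Pr\{\chi(X)\ne\chi(X')\}\le\gamma+14\delta$. Therefore $E\chi(X')\le2\gamma+29\delta$.

Let $P''$ have the same predictor and error laws as $P'$, and regression function $2c-\beta'$. The error density is symmetric and unimodal. So, with $F$ its distribution function,
$$d_{TV}(P',P'')=E_{P'}\{2F(|\Delta|)-1\}=E\chi(X').$$
The law $(P'+P'')/2$ is thus within $\gamma+15\delta$ of both models. By (1), one fit has error at most $B(\gamma+15\delta)$ at both. In their common error norm, the two regression functions are $2L(c,P')$ apart. The triangle inequality and Lemma 4ii) give
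$$L(\hat\beta_C,P)\le B(\gamma+15\delta)+\delta.\tag{17}$$
Since $20\delta\le\eta$, (16) and (17) give the required bound for $\tilde\beta$.

Third, the safeguard is not used. Return to the original coordinates. The residual of $\tilde\beta$ has $L^2(P)$ norm at most $\sigma\{2+B(\gamma_0+\eta)\}$. By Chebyshev's inequality and Lemma 1b), all but $2\delta n$ clean absolute residuals are at most $\delta^{-1/2}$ times this number. Since $|G|\ge(1/2+20\delta)n$ and $h\le(1/2+\delta)n$, the same bound holds for $|r(\tilde\beta)|_{(h)}$.

On the other hand, at least $20\delta n$ intact cases have $|Y_i|\le|Y|_{(h)}$, and $Y$ has density at most $1/\sigma$. Lemma 1b) gives $|Y|_{(h)}\ge9\delta\sigma$. Hence $\hat\beta=\tilde\beta$ once $n$ exceeds a constant. $\square$

For normal errors and a full rank design, OLS satisfies the condition in iii) whenever $p/n\to0$. With that choice $\hat\beta$ has full asymptotic Gaussian efficiency.

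## 4. THE MINIMAX BIAS

The smallest bias that can be guaranteed in all dimensions at contamination level $\gamma$ is
$$B^*(\gamma)=\sup_{p,\,Q}\ \inf_b\ \sup\{L(b,P):P\in\mathcal P,\ d_{TV}(P,Q)\le\gamma\},$$
where an empty supremum is zero.

**Theorem 2.** Let $0<\gamma<1/2$.

i) $B^*(\gamma)$ is finite.

ii) If $0<\eta<1/2-\gamma$, there is an estimator with properties i)–iii) of Theorem 1 whose error is at most $B^*(\gamma+\eta)+\eta$ with probability at least $1-Cp^C/n$. This holds for every $P\in\mathcal P$ and every adversary who replaces at most $\gamma n$ cases.

iii) If $0\le\gamma'<\gamma$ and $0\le t<B^*(\gamma')$, there is a $p_0$ with the following property. For $p\ge p_0$ and any estimator, some $P\in\mathcal P$ and some such adversary make the error exceed $t$ with probability at least $1/(p_0+1)-o(1)$ as $n\to\infty$.

**Proof.** i) Let $P,P'\in\mathcal P$ both be within $\gamma$ of $Q$, and put $\alpha=1-2\gamma$. If $g$ is affine and $P'g^2=1$, then $P(|g|\le\sqrt{2/\alpha})\ge\alpha/2$. By (F1) this bounds $\mathrm{Var}_Pg$, and Chebyshev's inequality then bounds $|Pg|$. So $Pg^2\le C_\gamma P'g^2$ for all affine $g$, and likewise with the laws exchanged. If $\beta'$ is the coefficient vector of $P'$, then
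$$\sigma^2\{1+L(\beta',P)^2\}=P(Y-x^T\beta')^2\le C_\gamma P'(Y-x^T\beta')^2\le C_\gamma P'(Y-x^T\beta)^2\le C_\gamma^2\sigma^2.$$
Taking $b=\beta'$ gives $B^*(\gamma)\le C_\gamma$.

ii) The sets $\{b:L(b,P)\le t\}$ are compact and convex, so the infimum in the definition of $B^*$ is attained. Hence the curve equal to $B^*(\gamma+\eta)$ on $[0,\gamma+\eta]$, and infinite afterwards, is attainable. Apply Theorem 1 with $\gamma_0=\gamma$.

iii) For some $Q$, in some dimension $p_0$, the sets $\{b:L(b,P)\le t\}$ with $d_{TV}(P,Q)\le\gamma'$ have empty intersection. By Helly's theorem, at most $p_0+1$ of them already have empty intersection. On a sample from $Q$, any estimator misses one of these sets with probability at least $1/(p_0+1)$. A sample from the corresponding $P$ can be coupled with a sample from $Q$ so that at most $\gamma n$ cases differ, with probability tending to one. The adversary makes these replacements when they are allowed.

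For $p>p_0$, append independent standard normal predictors to $Q$ and to each model. Total variation distances are unchanged, and nonzero coefficients on the new predictors only increase the error. The same argument then applies. $\square$

Since $B^*$ is monotone, it is continuous at all but countably many $\gamma$. At every continuity point in $(0,1/2)$, the infimum of the errors that polynomial time estimators can guarantee is $B^*(\gamma)$, the same as for unrestricted estimators.

## 5. CONCLUDING REMARKS

Olive and Hawkins (2011) showed that high breakdown and full efficiency do not require a search of order $n^p$. At log-concave models, and with polynomially many cases, Theorems 1 and 2 show that nearly minimax bias does not require one either. A single estimator has all three properties.

The estimator is not a replacement for `hbreg` in data analysis. The degree $k$ and the table in Lemma 6 are shown to exist but are not given explicitly, and the exponent in the running time and sample size is very large. No equivariance is claimed, although the bias bound is uniform over $\beta$, $\sigma$ and the predictor covariance. Outside $\mathcal P$, only parts i)–iii) of Theorem 1 apply. It remains to determine how small the exponent can be for a given tolerance, and whether the bias result extends to heavy tailed predictors.
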